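\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{On the second order rigidity of Gaussian subordinated processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this article, we ask how much the second order properties of the model $z_t=F^{-1}(\Phi(X_t))$, with $X$ stationary and Gaussian, reveal about the marginal distribution $F$. Covariances forget the signs of all Hermite coefficients. Nevertheless, we show that the set of autocorrelation functions attainable with $F$ determines $F$ up to an affine map. This holds, under a mild moment assumption, among all distributions that are integer-valued, bounded, or have lighter than Gaussian tails. For the same distributions we show that, under long memory, the sample autocovariances converge faster than the sample mean at infinitely many lags only if $F$ is symmetric. This is a converse to a theorem of Viitasaari and Ilmonen. Both results fail for Gaussian tails, and we determine the form of all exceptions with stretched exponential tails. For sample autocorrelations, exactly one further family has the fast rate, namely the lognormal one.
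\end{abstract}

{\small
\noindent\textbf{AMS 2010 Mathematics Subject Classification:} 60G10, 62M10, 62E10, 42C10

\medskip
\noindent\textbf{Keywords:} Gaussian subordinated processes, Hermite coefficients, identifiability, sample autocovariance, long memory
}

\section{Introduction}
A standard way to give a time series a prescribed marginal distribution $F$ is to take a standardised stationary Gaussian process $(X_t)_{t\in\Z}$ and to put
\begin{equation}\label{eq:model}
z_t=f(X_t),\qquad f=F^{-1}\circ\Phi .
\end{equation}
The construction is used in simulation \cite{CN} and for count data \cite{JKLLP}. Viitasaari and Ilmonen \cite{VI} proposed it as a general model for weakly stationary series. They showed that $f$ always has Hermite rank one, and that the model reproduces the decay of any given long memory autocovariance function.

The choice of $F$ affects the second order theory in two ways. First, it restricts the covariances that can be produced exactly. An obstruction of this kind appears in \cite[Example 3.1]{VI}. Ghosh and Henderson \cite{GH} proved that the construction can miss a correlation matrix which is compatible with the marginals, and Devroye and Letac \cite{DL} studied the attainable matrices for uniform marginals. For the related restrictions imposed by the set of values of a process, see \cite{EL}. These works go from the marginal to the covariances. We are not aware of results in the opposite direction.

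Second, $F$ affects the rate of the autocovariance estimators. Suppose that the correlations of $X$ decay like $t^{2H-2}$, so that the mean of $T$ observations converges at rate $T^{1-H}$. By \cite[Theorem 4.2]{VI}, the sample autocovariances still converge at rate $\sqrt T$ if $\frac12<H<\frac34$ and $F$ is symmetric. Linear processes need no symmetry for this \cite{HK,Ho}. For subordinated processes, Giraitis and Taqqu \cite{GT} found that the Whittle estimator has the slow rate $T^{1-H}$ unless a certain coefficient vanishes. Bai and Taqqu \cite{BT1,BT2} showed that Hermite ranks above one are destroyed by small shifts, and argued that the slow rate is therefore the typical one. This does not tell which marginals are the exceptions.

In this article, we ask whether the attainable autocorrelations determine $F$, and whether the symmetry assumed in \cite{VI} is necessary. At first sight both answers should be negative. If $\alpha_k$ are the Hermite coefficients of $f$, then covariances depend only on $|\alpha_k|$, and the fast rate requires only that $\alpha_k\alpha_{k+1}=0$ for $k\ge1$. Either condition leaves infinitely many free choices. Our main contribution is that both answers are positive for marginals with lighter than Gaussian tails, and for marginals whose support has Lebesgue measure zero (Theorems \ref{thm:ident} and \ref{thm:sym}). No smoothness is assumed, and the tail condition is sharp. With stretched exponential tails the only exceptions come from polynomials, while beyond that class there is a continuum of others. We also prove that no finitely supported marginal is strictly more flexible than another, and that passing from sample autocovariances to sample autocorrelations adds precisely the lognormal laws to the marginals with the fast rate.

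Both questions lead to a product of two sequences of Hermite coefficients that vanishes identically. We show that, for the functions at hand, one of the factors must essentially vanish. Recovering signs from a vanishing product $(f-g)(f+g)$ is a familiar idea in sampling theory, see Thakur \cite{Th}. Our analytic tool is a uniqueness lemma of the kind used by Fuchs \cite{Fu} for the completeness of the functions $t^{a_\nu}e^{-t}$. For discrete marginals with heavy tails we use Wiener's theorem on atoms instead.

Section \ref{sec:prel} fixes the notation and collects known facts. The results on attainable autocorrelations are proved in Section \ref{sec:ident}, and those on estimators in Section \ref{sec:cal}. We close with a discussion in Section \ref{sec:disc}.

\section{Preliminaries}\label{sec:prel}
Let $N$ be a standard normal variable with density $\varphi$, and let $H_k=(-1)^k\varphi^{(k)}/\varphi$ be the Hermite polynomials. Functions that agree almost everywhere are identified. If $\E u(N)^2<\infty$, then $u=\sum_k\alpha_k(u)H_k$ with $\alpha_k(u)=\E[u(N)H_k(N)]/k!$. For a standard Gaussian pair $(X,Y)$ with correlation $\rho$,
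\begin{equation}\label{eq:cov}
\Cov(u(X),v(Y))=\sum_{k\ge1}k!\,\alpha_k(u)\alpha_k(v)\rho^k .
\end{equation}
The even and odd parts of $u$ are denoted by $u_e$ and $u_o$. They carry the coefficients with even and odd indices, respectively.

By a \emph{marginal} we mean a non-degenerate distribution with a finite moment of some order greater than two. It is \emph{standardised} if it has mean zero and variance one. The \emph{transforms} of marginals $F$ and $G$ are $f=F^{-1}\circ\Phi$ and $g=G^{-1}\circ\Phi$. If $z$ has law $F$, then the law of $-z$, called the \emph{reflection} of $F$, has transform $-f(-x)$. Thus $F$ is symmetric about its mean if and only if $f_e$ is constant.

\begin{dfn}
Let $z$ have law $F$. We say that $F$ has
\begin{enumerate}
\item \emph{lighter than Gaussian tails}, if $\E e^{cz^2}<\infty$ for every $c>0$;
\item \emph{stretched exponential tails}, if $\E e^{|z|^\epsilon}<\infty$ for some $\epsilon>0$;
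\item \emph{null support}, if its closed support has Lebesgue measure zero.
\end{enumerate}
\end{dfn}
The first class contains all bounded marginals, and the third contains all integer-valued ones.

\begin{lma}\label{lma:growth}
Every transform satisfies $|f(x)|\le Ce^{cx^2}$ for some $c<\frac14$. In the three cases above, respectively, $f(x)=o(|x|)$ as $|x|\to\infty$, $f$ has polynomial growth, and the measure $\d f$ is purely atomic.
\end{lma}
\begin{proof}
Let $\Psi\ge0$ be increasing with $\E\Psi(|z|)<\infty$. Since $f$ is monotone, for each $x$ either $|f(x)|\le|f(0)|$ or $\Psi(|f(x)|)\Phi(-|x|)\le\E\Psi(|z|)$. Hence $\log\Psi(|f(x)|)\le(\frac12+o(1))x^2$. The choices $\Psi(y)=y^{2+\epsilon}$, $e^{cy^2}$ and $e^{y^\epsilon}$ give the growth bounds. Next, the values of $f$ lie in the support of $F$. If this is a null set and $a<b$ are continuity points of $f$, then almost every point of $[f(a),f(b)]$ lies in a jump interval $[f(x-),f(x+)]$. Thus $f(b)-f(a)$ is the sum of the jumps in $(a,b)$.
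\end{proof}

Integration by parts now gives
\begin{equation}\label{eq:parts}
k!\,\alpha_k(f)=\int H_{k-1}\varphi\,\d f,\qquad k\ge1 .
\end{equation}
In particular $\alpha_1(f)>0$, which is \cite[Proposition 4.1]{VI}.

\begin{dfn}
For a standardised marginal $F$, put
$$
h_F(\rho)=\sum_{k\ge1}k!\,\alpha_k(f)^2\rho^k,\qquad -1\le\rho\le1 .
$$
The set of \emph{attainable autocorrelations} $\cC(F)$ consists of the sequences $h_F(r(t))$, $t\in\Z$, where $r$ runs through all autocorrelation functions.
\end{dfn}
By \eqref{eq:cov}, these are exactly the autocorrelation functions of the processes \eqref{eq:model}. An affine change of $F$ does not alter them, so nothing is lost by standardising. From \eqref{eq:parts} and Mehler's formula one gets Price's formula \cite{Pr}: for $|\rho|<1$,
\begin{equation}\label{eq:price}
h_F'(\rho)=\frac{1}{2\pi\sqrt{1-\rho^2}}\iint\exp\Big(-\frac{(x+y)^2}{4(1+\rho)}-\frac{(x-y)^2}{4(1-\rho)}\Big)\d f(x)\,\d f(y).
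\end{equation}
So $h_F$ is continuous and strictly increasing, with $h_F(0)=0$ and $h_F(1)=1$.

We use the following two results. The second is the vector form of the Breuer--Major theorem \cite{BM}.

\begin{thm}[Rudin \cite{Ru}]\label{thm:rudin}
Let $p:(-1,1)\to\R$ be such that $p\circ r$ is positive definite for every positive definite $r:\Z\to(-1,1)$. Then $p(\rho)=\sum_{k\ge0}p_k\rho^k$ with all $p_k\ge0$.
\end{thm}

\begin{thm}[{Arcones \cite[Lemma 1 and Theorem 4]{Ar}}]\label{thm:arcones}
Let $(Y_t)$ be a stationary Gaussian sequence in $\R^n$, and let $\theta(t)$ be the largest absolute entry of $\Cov(Y_0,Y_t)$. Let $\Psi(Y_0)\in L^2$ be centred and uncorrelated with $Y_0$. Then $|\Cov(\Psi(Y_0),\Psi(Y_t))|\le C\theta(t)^2$. If $\sum_t\theta(t)^2<\infty$, then $T^{-1/2}\sum_{t=1}^T\Psi(Y_t)$ has a centred, possibly degenerate, normal limit.
\end{thm}

\section{Recovering the marginal from the autocorrelations}\label{sec:ident}
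We start with a uniqueness lemma. It is a variant of the theorems of Carlson and Fuchs \cite{Fu}, and we include a proof of the form that we need. Throughout, $\sigma=\re s$.

\begin{lma}\label{lma:carlson}
Let $P$ be analytic in a neighbourhood of the half-plane $\sigma\ge0$, where it satisfies $|P(s)|\le C(1+|s|)^m\,\Gamma(1+\sigma)$. If $P$ vanishes at all positive odd integers, then $P\equiv0$.
\end{lma}
\begin{proof}
The function
$$
Q(s)=\frac{P(s)}{(1+s)^m\,\Gamma(1+s)\cos(\pi s/2)}
$$
is analytic for $\sigma\ge0$. With $\theta=\arg(1+s)$, Stirling's formula gives
$$
\frac{\Gamma(1+\sigma)}{|\Gamma(1+s)|}\le C(\cos\theta)^{\sigma+1/2}e^{\theta\im s}\le C(\cos\theta)^\sigma e^{\pi|\im s|/2}.
$$
Outside the discs of radius $\frac12$ around the odd integers we have $|\cos(\pi s/2)|\ge ce^{\pi|\im s|/2}$, and therefore $|Q(s)|\le C_1(\cos\theta)^\sigma$. By the maximum principle, $|Q|\le C_1$ inside the discs as well.

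Fix $A>0$ and choose $\vartheta\in(0,\frac\pi2)$ with $\cos\vartheta<e^{-A}$. The function $Q(s)e^{As}$ is of exponential type. It is bounded on the rays $\arg s=\pm\vartheta$, and bounded by $C_1$ on the imaginary axis. The rays cut the half-plane into three sectors of opening less than $\pi$, so the function is bounded in the half-plane by the Phragm\'en--Lindel\"of principle. It is then bounded by its supremum on the imaginary axis. Thus $|Q(s)|\le C_1e^{-A\sigma}$ for every $A$, and $Q\equiv0$.
\end{proof}

The next two propositions concern functions $u$ and $v$ satisfying the following condition, for $d=0$ or $d=1$.
\begin{itemize}
\item[(V$_d$)] Each of $u,v$ is even or odd. Their parities are equal if $d=0$ and opposite if $d=1$. For all large $k$, we have $\alpha_k(u)\alpha_{k+d}(v)=0$.
\end{itemize}

\begin{pro}\label{pro:poly}
If $u$ and $v$ have polynomial growth and satisfy {\rm(V$_d$)}, then one of them is a polynomial.
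\end{pro}
\begin{proof}
Choose an integer $n\ge1$ such that $(|u|+|v|)(1+|x|)^{-n}$ is integrable. For $\sigma>n$ put
$$
K_s(x)=\frac1\pi\int_0^\infty\xi^se^{-\xi^2/2}e^{ix\xi}\,\d\xi,\qquad M_u(s)=\int_\R u(x)K_s(x)\,\d x .
$$
The derivatives of $\xi^se^{-\xi^2/2}$ of orders $0,\dots,n$ vanish at $\xi=0$ and are bounded by $C(1+|s|)^n(\xi^{\sigma-n}+\xi^{\sigma+n})e^{-\xi^2/2}$. Integrating by parts $n$ times when $|x|>1$, we obtain
\begin{equation}\label{eq:K}
|K_s(x)|\le C(1+|x|)^{-n}(1+|s|)^n\,2^{\sigma/2}\,\Gamma\Big(\frac{\sigma+n+1}2\Big).
\end{equation}
Hence $M_u$ and $M_v$ are analytic for $\sigma>n$. By Fourier inversion,
$$
H_k(x)\varphi(x)=\tfrac12(-i)^k\big[K_k(x)+(-1)^kK_k(-x)\big],
$$
and consequently
\begin{equation}\label{eq:interp}
k!\,\alpha_k(u)=(-i)^kM_u(k)\quad\text{if $k>n$ has the parity of $u$.}
\end{equation}
The same holds for $v$.

Take a large integer $k_0$ such that $k_0+1$ has the parity of $u$, and set $P(s)=M_u(s+k_0)M_v(s+k_0+d)$. By (V$_d$) and \eqref{eq:interp}, $P$ vanishes at the positive odd integers. By \eqref{eq:K} and Stirling's formula, $|P(s)|$ is at most a polynomial in $|s|$ times $2^\sigma(\sigma/2e)^\sigma=(\sigma/e)^\sigma$. Lemma \ref{lma:carlson} applies and gives $P\equiv0$. So $M_u$ or $M_v$ vanishes identically. By \eqref{eq:interp}, the corresponding function has only finitely many non-zero Hermite coefficients.
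\end{proof}

\begin{rem}
The statement is false for three factors. Let $\zeta=3e^{i\pi/3}$, and let $u$ be the even Schwartz function with Fourier transform $\re[c\,e^{-(\zeta-1)\xi^2/2}]$. Then $\alpha_{2j}(u)$ is a multiple of $\re[c\,\zeta^{-j-1/2}]$. For a suitable complex $c\ne0$, this vanishes on any prescribed residue class of $j$ modulo $3$.
\end{rem}

Count distributions with heavy tails do not have transforms of polynomial growth. For them we look at the jumps.

\begin{pro}\label{pro:jump}
If $u$ and $v$ are linear combinations of transforms of marginals and satisfy {\rm(V$_d$)}, then one of the measures $\d u$, $\d v$ has no atoms.
\end{pro}
\begin{proof}
Put $\nu_u=e^{-x^2/4}\d u$ and $\nu_v=e^{-x^2/4}\d v$. By Lemma \ref{lma:growth}, their total variations integrate $e^{\epsilon x^2}$ for some $\epsilon>0$.

We recall the classical asymptotics of the functions $\psi_k=H_ke^{-x^2/4}/\sqrt{k!}$. They satisfy $\int\psi_k^2=\sqrt{2\pi}$ and $\psi_k''+\omega_k^2\psi_k=x^2\psi_k/4$, where $\omega_k=\sqrt{k+1/2}$. Variation of constants and the Cauchy--Schwarz inequality give
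$$
\big|\psi_k(x)-c_k\cos(\omega_kx-k\pi/2)\big|\le C|x|^{5/2}/\omega_k .
$$
Here $|c_k|$ is of exact order $k^{-1/4}$, because $\psi_{2j}(0)^2=\binom{2j}j4^{-j}$ and $\psi_k'(0)=\sqrt k\,\psi_{k-1}(0)$.

Suppose that $k+1$ has the parity of $u$ and that $\alpha_{k+1}(u)=0$. Then $\int\psi_k\,\d\nu_u=0$ by \eqref{eq:parts}. Since $\nu_u$ has the parity of $k$, its Fourier transform satisfies
$$
|\widehat\nu_u(\omega_k)|=\Big|\int\cos(\omega_kx-k\pi/2)\,\nu_u(\d x)\Big|\le Ck^{-1/4}.
$$
The same applies to $v$. So (V$_d$) implies that $\widehat\nu_u(\omega_k)\widehat\nu_v(\omega_{k+d})\to0$ as $k\to\infty$ through one parity class. Both Fourier transforms are bounded and uniformly continuous, and $\omega_{k+2}-\omega_k\to0$. Hence the Fourier transform of $\nu_u*\nu_v$ vanishes at infinity, and by Wiener's theorem $\nu_u*\nu_v$ has no atoms.

The atomic part of a convolution is the convolution of the atomic parts. Thus the Fourier transforms of the atomic parts of $\nu_u$ and $\nu_v$ have product zero. They are entire functions, so one of them is zero.
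\end{proof}

We now return to the model.

\begin{lma}\label{lma:equiv}
For standardised marginals $F$ and $G$, the following are equivalent.
\begin{enumerate}
\item $\cC(F)=\cC(G)$.
\item The processes $f(X_t)$ and $g(X_t)$ have the same autocovariance function for one Gaussian process $X$ whose correlations $r_X(t)$ tend to zero and are non-zero infinitely often.
\item $|\alpha_k(f)|=|\alpha_k(g)|$ for all $k$.
\end{enumerate}
\end{lma}
\begin{proof}
The third condition says that $h_F=h_G$, and so it implies the other two. The second implies the third by the identity theorem.

Consider the sequence that equals $1$ at $t=0$, equals $x\ge0$ at $t=\pm1,\pm3,\dots,\pm(2n-1)$, and vanishes elsewhere. Its Fourier series has minimum $1-2nx$, attained at frequency $\pi$. So it is an autocorrelation function if and only if $x\le\frac1{2n}$. As $h_F$ is strictly increasing and $h_F(0)=0$, the sequence belongs to $\cC(F)$ if and only if $x\le h_F(\frac1{2n})$. The first condition therefore gives $h_F(\frac1{2n})=h_G(\frac1{2n})$ for all $n$, and again $h_F=h_G$.
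\end{proof}

\begin{thm}\label{thm:ident}
Let $F$ and $G$ be standardised marginals with $\cC(F)=\cC(G)$.
\begin{enumerate}
\item If both have stretched exponential tails, then $g(x)=\pm f(\pm x)+q(x)$ for some choice of signs and some polynomial $q$.
\item If both have lighter than Gaussian tails, then $G$ is $F$ or its reflection.
\item If $F$ has null support, then $G$ is $F$ or its reflection, without further assumptions on $G$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemma \ref{lma:equiv}, $\alpha_k(g-f)\alpha_k(g+f)=0$ for all $k$. So the pairs $(g_e-f_e,g_e+f_e)$ and $(g_o-f_o,g_o+f_o)$ both satisfy (V$_0$).

In the first case, Proposition \ref{pro:poly} gives signs $\epsilon_0,\epsilon_1$ such that $g_e-\epsilon_0f_e$ and $g_o-\epsilon_1f_o$ are polynomials. This is the claim, since $\epsilon_0f_e(x)+\epsilon_1f_o(x)=\epsilon_0f(\epsilon_0\epsilon_1x)$.

In the second case, the polynomial $q$ is $o(|x|)$ and $\E q(N)=0$, so $q=0$. Since $\alpha_1(f)$ and $\alpha_1(g)$ are positive, $\epsilon_1=1$. Thus $g(x)=f(x)$ or $g(x)=-f(-x)$.

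In the third case, Proposition \ref{pro:jump} gives signs such that $g_e-\epsilon_0f_e$ and $g_o-\epsilon_1f_o$ have no jumps. The functions $f_o$ and $g_o$ are non-decreasing and $f_o$ has a jump, so $\epsilon_1=1$. After reflecting $F$ if necessary, also $\epsilon_0=1$. Then $\d g$ and $\d f$ have the same atomic part. As $\d f$ is purely atomic, $\d g-\d f$ is a non-negative measure. By \eqref{eq:parts}, the integral of $\varphi$ against it is $\alpha_1(g)-\alpha_1(f)=0$. Hence $\d g=\d f$, and $g=f$ because the means agree.
\end{proof}

\begin{rem}\label{rem:fgn}
Let $X$ be a fractional Gaussian noise with an unknown index $H\ne\frac12$. The autocovariance function $r_z$ of \eqref{eq:model} determines $H$, because $r_z(t)/r_X(t)\to\alpha_1(f)^2>0$. Among marginals with null support or lighter than Gaussian tails, the single function $r_z$ therefore determines the law of the whole process, up to a shift and a sign. The same holds for an AR(1) process $X$ with an unknown non-zero coefficient.
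\end{rem}

\begin{rem}
Proposition \ref{pro:poly} does not use monotonicity. Hence a bounded measurable function $u$ is determined among bounded functions by the curve $\rho\mapsto\Cov(u(X),u(Y))$, up to the changes $\pm u(\pm x)+c$.
\end{rem}

The next two examples show that both tail conditions are sharp.

\begin{exa}
The uniform distribution has transform $\Phi$, and $\alpha_1(\Phi)=1/(2\sqrt\pi)$. The function $g(x)=x/\sqrt\pi-\Phi(x)$ is increasing. It satisfies $\alpha_1(g)=\alpha_1(\Phi)$ and $\alpha_k(g)=-\alpha_k(\Phi)$ for $k\ge2$. So the law of $g(N)$, which has Gaussian tails, has the same attainable autocorrelations as the uniform distribution.
\end{exa}

\begin{exa}\label{exa:continuum}
In the first case of Theorem \ref{thm:ident}, the signs relating $\alpha_k(g)$ to $\alpha_k(f)$ can be taken eventually periodic, so there are at most countably many $G$. Now let $W\ge1$ be any function growing faster than every polynomial. For $j\ge1$, choose $C_j$ so large that both polynomials
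$$
q_j^\pm=H_{6j+1}\pm H_{6j-2}+C_jH_1
$$
are increasing. Then choose $c_j>0$ with $c_j|q_j^\pm(x)|\le2^{-j}\min(W(x),e^{|x|})$. For every sequence of signs $\epsilon$, the function $f_\epsilon=\sum_jc_jq_j^{\epsilon_j}$ is the transform of a marginal, and $|f_\epsilon|\le W$. These marginals form a continuum of distinct laws with the same mean, variance and attainable autocorrelations.
\end{exa}

One might expect that a marginal with many values, such as a binomial law close to the normal one, attains every autocorrelation function that a two-point marginal attains. This never happens.

\begin{thm}\label{thm:incl}
Let $F$ and $G$ be finitely supported standardised marginals. If $\cC(F)\subset\cC(G)$, then $G$ is $F$ or its reflection.
\end{thm}
\begin{proof}
\emph{Step 1.} Every $\rho\in[-1,1]$ is a value of an autocorrelation function. Hence $p=h_G^{-1}\circ h_F$ is defined on $[-1,1]$. It is continuous and increasing, fixes $0$ and $1$, and maps autocorrelation functions to autocorrelation functions.

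Let $r$ be a finite positive combination of cosines with $r(0)<1$. Raising $r(0)$ to $1$ gives an autocorrelation function, so $p\circ r$ becomes positive definite after a change at $t=0$. Such a change does not affect the Fourier--Bohr coefficients, which are therefore non-negative. Being almost periodic, $p\circ r$ is itself positive definite. Taking pointwise limits, we see that Theorem \ref{thm:rudin} applies. Thus $p(\rho)=\sum_{k\ge1}p_k\rho^k$ with $p_k\ge0$ and $\sum p_k=1$. Moreover, $p_1=h_F'(0)/h_G'(0)>0$.

\emph{Step 2.} We show that this series has radius of convergence greater than one. By \eqref{eq:price},
\begin{equation}\label{eq:finite}
h_F'(\rho)=\frac1{\sqrt{1-\rho^2}}\sum_{(a,b)\in S_F}w^F_{a,b}\,e_{a,b}(\rho),\qquad e_{a,b}(\rho)=e^{-\frac a{1+\rho}-\frac b{1-\rho}} .
\end{equation}
The weights are positive, and the finite set $S_F$ consists of the pairs $\frac14((x+y)^2,(x-y)^2)$, where $x,y$ are jump points of $f$. Separating the terms with $b=0$ from the others, we get, as $\theta\downarrow0$,
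$$
1-h_F(\cos\theta)=A_F(\theta)+O(\theta^n)\quad\text{for every }n.
$$
Here $A_F$ is odd and analytic near $0$, with $A_F'(0)>0$. The same holds for $G$, and so
$$
p(\cos\theta)=\cos\big(A_G^{-1}(A_F(\theta))\big)+O(\theta^n)\quad\text{for every }n.
$$
The main term is even and analytic in $\theta$. It therefore equals $q(\cos\theta)$ for a function $q$ analytic at $1$. All derivatives of $p$ are monotone on $(0,1)$, so Taylor's formula and induction give $p^{(n)}(1-)=q^{(n)}(1)$ for all $n$. By positivity of the coefficients, for small $\epsilon>0$,
$$
\sum_kp_k(1+\epsilon)^k=\sum_n p^{(n)}(1-)\frac{\epsilon^n}{n!}=q(1+\epsilon)<\infty .
$$

\emph{Step 3.} As $\rho\downarrow-1$, the positive function \eqref{eq:finite} is either unbounded or vanishes to infinite order. So $h_F=h_G\circ p$ does not extend analytically across $-1$. By Step 2 this forces $p(-1)=-1$, which means that $p$ is odd. Put $\kappa=p'(1)$ and
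$$
m(\rho)=p'(\rho)\sqrt{\frac{1-\rho^2}{1-p(\rho)^2}},\qquad \Delta(\rho)=\frac\kappa{1+p(\rho)}-\frac1{1+\rho}.
$$
Both functions are analytic in a connected complex neighbourhood $U$ of $[-1,1]$, and $m$ is even. Differentiating $h_F=h_G\circ p$ gives, on $U\setminus\{\pm1\}$,
$$
\sum_{(a,b)\in S_F}w^F_{a,b}\,e_{a,b}(\rho)=\sum_{(\kappa a,\kappa b)\in S_G}w^G_{\kappa a,\kappa b}\,m(\rho)\,e^{-a\Delta(\rho)-b\Delta(-\rho)}\,e_{a,b}(\rho).
$$
The functions $e_{a,b}$ are linearly independent over the functions analytic in $U$. Indeed, their growth as $\rho\downarrow1$ separates different values of $b$, and then their growth as $\rho\uparrow-1$ separates different values of $a$. It follows that $S_G=\kappa S_F$, and that $m(\rho)e^{-a\Delta(\rho)-b\Delta(-\rho)}$ is a positive constant for each $(a,b)\in S_F$. Comparing $\rho$ with $-\rho$, we obtain
$$
(a-b)\big(\Delta(\rho)-\Delta(-\rho)\big)=0 .
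$$

If $f$ jumps only at $0$, then $S_G=S_F=\{(0,0)\}$ and both marginals are uniform on $\{-1,1\}$. Otherwise $S_F$ contains a pair $(a,0)$ with $a>0$. Then $\Delta$ is even, that is, $\kappa p(\rho)(1-\rho^2)=\rho(1-p(\rho)^2)$. At $\rho=e^{i\theta}$ with small $\theta$, this gives
$$
p(e^{i\theta})=i\kappa\sin\theta\pm\sqrt{1-\kappa^2\sin^2\theta}.
$$
So $|\sum p_ke^{ik\theta}|=1$ for all small $\theta$, and only one $p_k$ is non-zero. As $p_1>0$, we have $h_F=h_G$, and Theorem \ref{thm:ident} completes the proof.
\end{proof}

\begin{exa}
Finite support cannot be replaced by bounded support. For the symmetric two-point law $F$ and the uniform law $G$, we have $h_F(\rho)=\frac2\pi\arcsin\rho$ and $h_G(\rho)=\frac6\pi\arcsin\frac\rho2$. Then $p(\rho)=2\sin(\frac13\arcsin\rho)$ solves $3p=2\rho+p^3$, so its Taylor coefficients are non-negative. Hence $\cC(F)\subset\cC(G)$.
\end{exa}

\section{On the role of symmetry in model calibration}\label{sec:cal}
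In this section $z_t$ is given by \eqref{eq:model}, with $\E z_t^4<\infty$ and
$$
r_X(t)/t^{2H-2}\to c>0,\qquad \tfrac12<H<1 .
$$
We may take $F$ to be standardised, and we write $\alpha_k=\alpha_k(f)$. Let $m_z$ and $m_X$ be the means of $z_t$ and $X_t$ over $1\le t\le T$. The sample autocovariances and autocorrelations are
$$
\hat r_z(\tau)=\frac1T\sum_{t=1}^{T-\tau}(z_t-m_z)(z_{t+\tau}-m_z),\qquad \hat\varrho_z(\tau)=\frac{\hat r_z(\tau)}{\hat r_z(0)} .
$$
The variable $T^{1-H}m_X$ has a non-degenerate normal limit. Put $\varepsilon_T^2=T^{-1}\sum_{t=0}^Tr_X(t)^2$. Then $\varepsilon_T$ is of order $T^{-1/2}$, $(T^{-1}\log T)^{1/2}$ or $T^{2H-2}$, according as $H$ is below, equal to or above $\frac34$. In all cases $\varepsilon_T=o(T^{H-1})$.

The following lemma is the usual reduction to the first Hermite term; compare \cite{BT1,GT}. Define
$$
\beta_F(\rho)=\sum_{k\ge1}(k+1)!\,\alpha_k\alpha_{k+1}\rho^k,\qquad|\rho|<1 .
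$$

\begin{lma}\label{lma:red}
The function $\beta_F$ extends continuously to $\rho=1$, and for every $\tau\ge0$
$$
\hat r_z(\tau)-r_z(\tau)=2\beta_F(r_X(\tau))\,m_X+R_T(\tau),\qquad R_T(\tau)=O_p(\varepsilon_T).
$$
If $H<\frac34$, then any finitely many of the variables $\sqrt TR_T(\tau)$ have a joint centred normal limit.
\end{lma}
\begin{proof}
The function $xf(x)$ is square integrable under the normal law, with Hermite coefficients $\alpha_{k-1}+(k+1)\alpha_{k+1}$ for $k\ge1$. As $\alpha_0=0$, formula \eqref{eq:cov} gives
\begin{equation}\label{eq:first}
\E[Xf(X)f(Y)]=(1+\rho)\beta_F(\rho).
\end{equation}
The left side is continuous on $[-1,1]$, which gives the extension. Note that $|r_X(\tau)|<1$ for $\tau\ne0$, since $r_X$ tends to zero. By \eqref{eq:first}, the variable
$$
D_t(\tau)=z_tz_{t+\tau}-r_z(\tau)-\beta_F(r_X(\tau))(X_t+X_{t+\tau})
$$
is centred and uncorrelated with $X_t$ and $X_{t+\tau}$, and hence with every $X_s$. Expanding $\hat r_z(\tau)$ as in \cite[Lemma 4.1]{VI}, we get
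$$
R_T(\tau)=\frac1T\sum_{t=1}^TD_t(\tau)-m_z^2+O_p(T^{-1}).
$$
Since $|r_z|\le|r_X|$, we have $m_z^2=O_p(T^{2H-2})$. This is $O_p(\varepsilon_T)$, and it is $o_p(T^{-1/2})$ if $H<\frac34$. Both claims now follow from Theorem \ref{thm:arcones}, applied to $Y_t=(X_t,\dots,X_{t+n})$ and to linear combinations of $D_t(0),\dots,D_t(n)$.
\end{proof}

\begin{dfn}
A marginal is \emph{balanced} if $\alpha_k\alpha_{k+1}=0$ for all $k\ge1$. It is \emph{lognormal} if it is the law of $a+be^{\lambda N}$ for some real $a$ and $b,\lambda\ne0$.
\end{dfn}

\begin{thm}\label{thm:rates}
If $F$ is balanced, then the error of $\hat r_z(\tau)$ is $O_p(\varepsilon_T)$ at every lag, and for $H<\frac34$ the errors are jointly asymptotically normal at rate $\sqrt T$. Otherwise, for all but finitely many $\tau$, the error multiplied by $T^{1-H}$ has a non-degenerate normal limit.

The same statements hold for $\hat\varrho_z(\tau)$, with ``balanced'' replaced by ``balanced or lognormal''.
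\end{thm}
\begin{proof}
An analytic function on $(-1,1)$ either vanishes identically or has no zeros in a punctured neighbourhood of $0$. In the second case it is non-zero at $r_X(\tau)$ for all large $\tau$. As $\beta_F\equiv0$ exactly when $F$ is balanced, the first part follows from Lemma \ref{lma:red}.

For the second part put $\lambda=\beta_F(1)$ and $\rho=r_X(\tau)$. The true autocorrelation is $h_F(\rho)$, and
$$
\hat r_z(0)\big[\hat\varrho_z(\tau)-h_F(\rho)\big]=2\big[\beta_F(\rho)-\lambda h_F(\rho)\big]m_X+R_T(\tau)-h_F(\rho)R_T(0).
$$
Since $\hat r_z(0)\to1$ in probability, the same alternative applies to $\beta_F-\lambda h_F$. This function vanishes identically if and only if
\begin{equation}\label{eq:logn}
\alpha_k\big[(k+1)\alpha_{k+1}-\lambda\alpha_k\big]=0\qquad\text{for all }k\ge1 .
\end{equation}
For $\lambda=0$ this says that $F$ is balanced. For $\lambda\ne0$, induction starting from $\alpha_1>0$ gives $\alpha_k=\alpha_1\lambda^{k-1}/k!$. Then
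$$
f(x)=\frac{\alpha_1}\lambda\big(e^{\lambda x-\lambda^2/2}-1\big),
$$
so $F$ is lognormal. Conversely, a balanced or lognormal marginal satisfies \eqref{eq:logn} with some constant $\lambda$. Then $\beta_F=\lambda h_F$, and letting $\rho\uparrow1$ shows that this constant is $\beta_F(1)$.
\end{proof}

Symmetric marginals are balanced, which recovers the autocovariance part of \cite[Theorem 4.2]{VI}. We now prove the converse.

\begin{thm}\label{thm:sym}
Suppose that $\hat r_z(\tau)-r_z(\tau)=o_p(T^{H-1})$ for infinitely many $\tau$.
\begin{enumerate}
\item If $F$ has stretched exponential tails, then $f_e$ or $f_o$ is a polynomial.
\item If $F$ has lighter than Gaussian tails or null support, then $F$ is symmetric.
\end{enumerate}
The same conclusions hold if the assumption is made on the sample autocorrelations.
\end{thm}
\begin{proof}
Lognormal laws belong to none of these classes. So, under either assumption, $F$ is balanced by Theorem \ref{thm:rates}, and the pair $(f_e,f_o)$ satisfies (V$_1$). The first claim is now Proposition \ref{pro:poly}. If the tails are lighter than Gaussian, the polynomial is $o(|x|)$ and hence constant. If the support is null, then $\d f_e$ and $\d f_o$ are purely atomic, so one of them is zero by Proposition \ref{pro:jump}. In both cases $f_e$ or $f_o$ is constant. It cannot be $f_o$, because $\alpha_1>0$. Thus $F$ is symmetric.
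\end{proof}

\begin{exa}
The function $f(x)=4x+\cos x-\frac14e^{3/2}\cos2x$ is increasing, and $2\alpha_2=\E f''(N)=0$. Its only non-zero odd coefficient is $\alpha_1$. So the law of $f(N)$ is balanced and asymmetric, with Gaussian tails. The marginals of Example \ref{exa:continuum} are balanced too, as $\alpha_k=0$ unless $k\equiv1\pmod3$, and for them neither $f_e$ nor $f_o$ is a polynomial. Hence both tail conditions in Theorem \ref{thm:sym} are sharp.
\end{exa}

\begin{rem}
The first part often settles the question from the tails alone. Suppose that, before standardisation, $z_t\ge0$ and $1-F(y)$ is of exact order $e^{-y}$. Then $f(x)\pm f(-x)=x^2/2+\log x+O(1)$ as $x\to\infty$. So the slow rate holds at all large lags, whatever the shape of $F$ on bounded sets.
\end{rem}

\begin{rem}
In \cite[Proposition 4.3]{VI}, finitely many lags are allowed at which $f(X_0)f(X_\tau)$ has Hermite rank above two. There is no such lag with $|r_X(\tau)|<1$, for any $F$. Indeed, differentiating the bivariate normal density in $\rho$ shows that $h_F'(\rho)$ is the covariance of $f(X)f(Y)$ with a quadratic polynomial, and $h_F'(\rho)>0$ by \eqref{eq:price}.
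\end{rem}

Finally, the slow rate is not a defect of these particular estimators. Let $F_\delta$ be the marginal with transform $f(x+\delta)$. It has the same support as $F$.

\begin{pro}\label{pro:lower}
Suppose that $X$ has a spectral density bounded below by a positive multiple of $|\omega|^{1-2H}$ on $[-\pi,\pi]$, and put $\delta_T=T^{H-1}$. If $\beta_F(r_X(\tau))\ne0$, then no estimator of the autocovariance at lag $\tau$ has error $o_p(\delta_T)$ both under $F$ and under $F_{\delta_T}$.
\end{pro}
\begin{proof}
Let $\rho=r_X(\tau)$. Under $F_\delta$ the squared mean is $O(\delta^2)$, and
$$
\E[f(X+\delta)f(Y+\delta)]=\E\Big[f(X)f(Y)\exp\frac{\delta(X+Y)-\delta^2}{1+\rho}\Big].
$$
By \eqref{eq:first}, the autocovariance under $F_\delta$ is therefore $r_z(\tau)+2\beta_F(\rho)\delta+o(\delta)$.

Let $\Sigma_T$ be the covariance matrix of $(X_1,\dots,X_T)$. For $a\in\R^T$, Parseval's identity and the Cauchy--Schwarz inequality give
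$$
\Big(\sum_ta_t\Big)^2\le C\,a^\top\Sigma_Ta\int_0^\pi\min(T^2,\omega^{-2})\,\omega^{2H-1}\d\omega\le CT^{2-2H}a^\top\Sigma_Ta .
$$
Thus $\delta_T^2\,\mathbf 1^\top\Sigma_T^{-1}\mathbf 1$ is bounded, as in \cite{Ad}. The laws of $(X_t)_{t\le T}$ and $(X_t+\delta_T)_{t\le T}$ are then contiguous, and so are their images under $f$. An estimator equal to $r_z(\tau)+o_p(\delta_T)$ under $F$ has the same expansion under $F_{\delta_T}$. There it misses the true value by an amount of order $\delta_T$.
\end{proof}

\section{Discussion}\label{sec:disc}
We have shown that, for bounded data and for count data, the marginal of the model \eqref{eq:model} can be read from its second order structure up to an affine map. For such data, symmetry is also the exact condition under which the sample autocovariances converge faster than the mean at all lags. The identification is qualitative, and we give no bound on its stability. Moreover, one autocovariance function identifies $F$ only when the law of $X$ is restricted, as in Remark \ref{rem:fgn}, since the Gaussian marginal attains every autocorrelation function. We do not know whether Theorem \ref{thm:incl} extends to count distributions with infinite support.

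The results also bear on the comparison with linear processes made in \cite{VI}. For a long memory linear process with $H<\frac34$ and finite fourth moments, the sample autocovariances converge at rate $\sqrt T$ however skewed the innovations are \cite{HK,Ho}. The model \eqref{eq:model} with the same marginal and the same decay of covariances shares this property only if the marginal is balanced. Otherwise the two descriptions give standard errors of different orders at all large lags, and by Proposition \ref{pro:lower} a change of estimator does not remove the difference. For autocorrelations, the lognormal laws are the only unbalanced marginals for which the two rates agree.

\begin{thebibliography}{99}
\bibitem{Ad} R. K. Adenstedt. On large-sample estimation for the mean of a stationary random sequence. \emph{Ann. Statist.} 2:1095--1107, 1974.
\bibitem{Ar} M. A. Arcones. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.} 22:2242--2274, 1994.
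\bibitem{BT1} S. Bai and M. S. Taqqu. How the instability of ranks under long memory affects large-sample inference. \emph{Statist. Sci.} 33:96--116, 2018.
\bibitem{BT2} S. Bai and M. S. Taqqu. Sensitivity of the Hermite rank. arXiv:1710.01612.
\bibitem{BM} P. Breuer and P. Major. Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13:425--441, 1983.
\bibitem{CN} M. C. Cario and B. L. Nelson. Autoregressive to anything: time-series input processes for simulation. \emph{Oper. Res. Lett.} 19:51--58, 1996.
\bibitem{DL} L. Devroye and G. Letac. Copulas in three dimensions with prescribed correlations. arXiv:1004.3146.
\bibitem{EL} X. Emery and C. Lantu\'ejoul. On the compatibility between the spatial moments and the codomain of a real random field. arXiv:2602.03740.
\bibitem{Fu} W. H. J. Fuchs. On the closure of $\{e^{-t}t^{a_\nu}\}$. \emph{Proc. Cambridge Philos. Soc.} 42:91--105, 1946.
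\bibitem{GH} S. Ghosh and S. G. Henderson. Chessboard distributions and random vectors with specified marginals and covariance matrix. \emph{Oper. Res.} 50:820--834, 2002.
\bibitem{GT} L. Giraitis and M. S. Taqqu. Whittle estimator for finite-variance non-Gaussian time series with long memory. \emph{Ann. Statist.} 27:178--203, 1999.
\bibitem{HK} L. Horv\'ath and P. Kokoszka. Sample autocovariances of long-memory time series. \emph{Bernoulli} 14:405--418, 2008.
\bibitem{Ho} J. R. M. Hosking. Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series. \emph{J. Econometrics} 73:261--284, 1996.
\bibitem{JKLLP} Y. Jia, S. Kechagias, J. Livsey, R. Lund and V. Pipiras. Latent Gaussian count time series. \emph{J. Amer. Statist. Assoc.} 118:596--606, 2023.
\bibitem{Pr} R. Price. A useful theorem for nonlinear devices having Gaussian inputs. \emph{IRE Trans. Inform. Theory} 4:69--72, 1958.
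\bibitem{Ru} W. Rudin. Positive definite sequences and absolutely monotonic functions. \emph{Duke Math. J.} 26:617--622, 1959.
\bibitem{Th} G. Thakur. Reconstruction of bandlimited functions from unsigned samples. \emph{J. Fourier Anal. Appl.} 17:720--732, 2011.
\bibitem{VI} L. Viitasaari and P. Ilmonen. On modeling weakly stationary processes. arXiv:1707.09490.
\end{thebibliography}

\end{document}
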